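\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}

\title{A Dispersion Law for Almost Sure Stabilization\\
over Noisy Channels under Small Plant Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the channel capacity needed for almost sure stabilization of an
unstable linear plant whose system matrix has a small time-varying
uncertainty of size $\eps$. The channel is any discrete memoryless channel of
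positive capacity. The encoder measures the state, there is no additive
disturbance, and all causal coder-controllers with shared randomness are
allowed. If the nominal plant has no pole on the unit circle, or the channel
has zero dispersion, the uncertainty costs at most a power of $\eps$ in extra
capacity. Otherwise, it costs exactly $(\kappa+o(1))/\ln(1/\eps)$, provided
that it couples all nondecaying modes, as in an autoregressive plant with all
coefficients uncertain. The constant $\kappa$ is explicit and proportional to
the channel dispersion. Both results hold for plants of any order, with or
without acknowledgements.
\end{abstract}

\section{Introduction}
A link inside a feedback loop must carry information at least as fast as the
plant generates it. For a known linear plant, the critical rate is the sum $H$
of the logarithms of the moduli of the unstable poles \cite{NE,TM1}. The same
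number governs noisy links. Almost sure stabilization over a discrete
memoryless channel is possible when the Shannon capacity is above $H$, and
impossible when it is below \cite{MS,SM,TM2}. No other property of the channel
matters, and neither do poles on the unit circle.

Approaching capacity requires long coding delays, and hence a model that
predicts the state far ahead. Less is known when the model is uncertain.
Sufficient conditions are given in \cite{MDE,Phat}, and bounds for a plant
with a random gain in \cite{KPRR}. Okano and Ishii \cite{OI12,OI14} treat
autoregressive plants with interval coefficients over lossy and lossless
channels. Within a structured class of coders, their conditions are tight for
scalar plants. They also observe in \cite{OI12} that long time-sharing cycles,
which are harmless for a known plant, make their protocol fail at every rate.
This leaves open whether Shannon capacity is still the right measure of a
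channel for an uncertain plant, and how much more than $H$ is needed.

We answer these questions for small time-varying uncertainty, under state
measurement and shared randomness. Let the nominal plant have $n_u\geq1$ poles
outside the unit circle and $n_c$ poles on it. Let the channel have capacity
$C$ and dispersion $V$, and let $R^*(\eps)$ be the least capacity per sample
that allows almost sure stabilization under uncertainty of size $\eps$. If
$n_cV>0$ and the uncertainty couples these $n_u+n_c$ modes, we prove that
\begin{align}
R^*(\eps)=H+\frac{\kappa+o(1)}{\ln(1/\eps)},\qquad
\kappa:=\frac{HV}{4n_uC}\ln\Bigl(1+\frac{n_c}{n_u}\Bigr).\label{law}
\end{align}
If $n_cV=0$, then $H\leq R^*(\eps)\leq H+\eps^\gamma$ for some $\gamma>0$ and
all small $\eps$.

There are three consequences. First, the Shannon threshold is always recovered
as $\eps\to0$. Second, a single integrator can make it exponentially fragile.
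In the case \eqref{law}, a small capacity surplus $\delta$ tolerates an
uncertainty of only $e^{-(\kappa+o(1))/\delta}$, whereas in the other case it
tolerates a power of $\delta$. This happens already over the packet loss
channel. Third, the dispersion, known from finite blocklength coding
\cite{Hayashi,PPV}, determines a stabilization limit in a problem with no
prescribed blocklength or deadline. We know of no earlier result that
identifies the leading cost of uncertainty over general discrete memoryless
channels.

The mechanism can be described informally. Because the uncertainty couples the
modes, the estimation errors of the unstable modes and of the unit circle
modes cannot differ by a factor much above $1/\eps$. Near capacity, channel
fluctuations make the logarithm of their ratio a random walk with almost no
drift. Whenever this walk reaches $\ln(1/\eps)$, information about the unit
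circle modes is destroyed and must be sent again.

Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:nec}
and~\ref{sec:suf} prove the lower and upper bounds. Section~\ref{sec:avg}
combines them and treats packet losses, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:form}
Logarithms are natural, and $|\cdot|$ is the maximum norm. The plant is
\begin{align}
x_{k+1}=(A+\Delta_k)x_k+Bu_k,\qquad x_k\in\R^n,\quad\Delta_k\in\eps\calD,
\label{plant}
\end{align}
where $(A,B)$ is stabilizable and $\calD$ is a bounded set of matrices
containing $0$. We write $L:=\ln(1/\eps)$. Counted with algebraic
multiplicity, $A$ has $n_u\geq1$ eigenvalues outside the unit circle and $n_c$
on it. Let $z=\Pi x=(z^u,z^c)\in\R^{n_u}\times\R^{n_c}$ be the corresponding
real Jordan coordinates. Thus
\[
\Pi A=\hat A\Pi,\qquad \hat A=\mathrm{diag}(A_u,A_c),\qquad
|\det A_u|=e^H,\qquad|\det A_c|=1.
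\]
The following coupling assumption is used only for the necessary condition.

\begin{assumption}\label{ass}
There are $v_1,\dots,v_n\in\R^n$ with $\Pi v_i\neq0$ such that
$v_i\chi^T\in\calD$ for all $\chi\in[-1,1]^n$, and the vectors
$\hat A^{n-i}\Pi v_i$ span $\R^{n_u+n_c}$.
\end{assumption}

It holds when $\calD$ is a norm ball. It also holds for the autoregressive
model of \cite{OI12},
\begin{align}
y_{k+1}=\sum_{i=1}^na_{i,k}y_{k-i+1}+u_k,\qquad
|a_{i,k}-a_i^*|\leq\eps d_i,\label{AR}
\end{align}
with fixed weights $d_i>0$. There, $x_k$ consists of the last $n$ outputs,
$(A,B)$ is controllable, and we take $v_i=(\min_jd_j)B$.

The channel $W(r|s)$ is memoryless, with finite alphabets and capacity $C>0$.
After deleting outputs that never occur, its unique capacity-achieving output
distribution $Q$ is positive. Put $\iota(s,r):=\ln(W(r|s)/Q(r))$, and let $C_s$
and $V_s$ be the mean and variance of $\iota$ given the input $s$. We use the
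standard facts that $C_s\leq C$, and that an input distribution $P$ achieves
capacity if and only if $PW=Q$ and $C_s=C$ on its support \cite{Gallager}. The
dispersion is
\[
V:=\min\Bigl\{\sum_sP(s)V_s:\ P\text{ achieves capacity}\Bigr\}.
\]
To allow fractional rates, the channel is used
$\lfloor\nu(k+1)\rfloor-\lfloor\nu k\rfloor$ times in step $k$, where $\nu>0$.
The capacity per sample is $R:=\nu C$.

The encoder and the controller share a random variable $\omega$, independent
of the channel noise. Each channel input in step $k$ is a measurable function
of $\omega$, of $x_0,\dots,x_k$, and of all earlier channel outputs. The input
$u_k$ is a measurable function of $\omega$ and of the channel outputs up to
step $k$. A coder-controller is \emph{without acknowledgements} if the encoder
does not use the channel outputs.

\begin{definition}\label{def}
A coder-controller is \emph{stabilizing} if $x_k\to0$ with probability one for
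every $x_0$ with $|x_0|\leq1$ and every deterministic sequence
$\Delta_k\in\eps\calD$. We denote by $R^*(\eps)$ the infimum of the $R$ for
which one exists.
\end{definition}

Below, $K$ and $c$ denote large and small positive constants that may change
from line to line. They depend only on the plant data $(A,B,\calD)$, on $W$,
and on the tolerance $\eta$ in the theorems. Numbered constants $K_i$ keep
their values, and $o(1)$ refers to $\eps\to0$.

\section{Necessary Condition}\label{sec:nec}
Let $\kappa$ be as in \eqref{law}, so that $\kappa>0$ exactly when $n_cV>0$.

\begin{theorem}\label{th:nec}
Every stabilizing coder-controller has $R\geq H$. Under Assumption~\ref{ass},
for each $\eta\in(0,1)$ and all sufficiently small $\eps$, every stabilizing
coder-controller has
\[
R\geq H+(1-\eta)\kappa/L.
\]
\end{theorem}

The first assertion is the classical bound \cite{MS,TM2}.

\begin{remark}
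In \cite{OI12}, the limitation for structured coders is shown to exceed that
of the worst known plant in the uncertainty set. Here, a fixed perturbation
moves the eigenvalues by at most $K\eps^{1/n}$, so the worst known plant needs
only $H+K\eps^{1/n}$. When $\kappa>0$, this accounts for a vanishing fraction
of the excess in Theorem~\ref{th:nec}.
\end{remark}

We first introduce a potential function, which serves in both directions.
Assume $n_c\geq1$. Its arguments $\alpha$ and $\beta$ will measure the
logarithmic volumes of the uncertainty in $z^u$ and in $z$. Fix $M>0$ and put
\[
g:=\ln\Bigl(1+\frac{n_c}{n_u}\Bigr),\qquad
d:=\frac{\alpha}{n_u}-\frac{\beta-\alpha}{n_c},\qquad
\Psi(\alpha,\beta):=\frac{\beta-\alpha}{n_c}+\varphi(d).
\]
Here $\varphi(0)=0$, $\varphi'(d)=e^{g(d-M)/(2M)}$ on $[-M,M]$, and $\varphi'$
is extended continuously by constants. Then
$n_u/(n_u+n_c)\leq\varphi'\leq1$, and
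\[
\partial_\alpha\Psi=\frac{\varphi'}{n_u}-\frac{1-\varphi'}{n_c}\in[0,1],\qquad
\partial_\beta\Psi=\frac{1-\varphi'}{n_c}\in[0,1].
\]
The first derivative vanishes for $d\leq-M$, and the second for $d\geq M$. The
\emph{reflection at level} $M'>0$ of $(\alpha,\beta)$ is
\begin{align}
\bar\alpha:=\max\Bigl\{\alpha,\frac{n_u(\beta-n_cM')}{n_u+n_c}\Bigr\},\qquad
\bar\beta:=\max\Bigl\{\beta,\alpha+n_c\Bigl(\frac{\alpha}{n_u}-M'\Bigr)\Bigr\}.
\label{refl}
\end{align}
It raises at most one coordinate, just enough to make $|d|\leq M'$. It never
decreases $\Psi$, and it preserves $\Psi$ if $M'=M$.

Finally, let $M$ be a fixed multiple of $L$. Since $\varphi''=g\varphi'/(2M)$
on $(-M,M)$ and $\varphi''=0$ outside, uniformly in $|Z|\leq L^{0.9}$ we have
\begin{align}
\Psi(\alpha+Z,\beta+Z)-\Psi(\alpha,\beta)\leq
\frac{\varphi'(d)}{n_u}\Bigl[Z+(1+o(1))\frac{gZ^2}{4n_uM}\Bigr],\label{taylor}
\end{align}
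with equality if $|d|\leq M-L^{0.9}$.

\begin{proof}[Proof of Theorem~\ref{th:nec}]
We draw $x_0$ uniformly from $[-1,1]^n$, and choose it and the $\Delta_k$
independently of $\omega$ and the channel noise. By Fubini's theorem, a
stabilizing coder-controller must give $\Prob(|x_k|\leq1)\to1$.

First take $\Delta_k=0$, and let $S_k$ be the sum of $\iota$ over the channel
uses before step $k$. For fixed controls, the initial states with $|x_k|\leq1$
have measure at most $Ke^{-kH}$. Changing the law of the outputs to the product
of copies of $Q$ gives
\[
\Prob(|x_k|\leq1)\leq Ke^{t-kH}+\Prob(S_k>t).
\]
If $R<H$ and $t=k(R+H)/2$, both terms tend to zero, by $C_s\leq C$ and Azuma's
inequality. Hence $R\geq H$.

Now assume $\kappa>0$ and $H\leq R\leq H+(1-\eta)\kappa/L$. Put
$M:=(1+\eta)L$ and $b:=\lceil L^{3/2}\rceil$. Divide time into cycles of $n$
\emph{active} steps followed by $b$ \emph{quiet} steps. In quiet steps,
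$\Delta_k=0$. In the $i$th active step of a cycle,
$\Delta_k=\eps v_i\chi_k^T$, with independent $\chi_k$ uniform on $[-1,1]^n$.
Given the past, $w_k:=\eps\chi_k^Tx_k$ has density at most $1/(2\eps|x_k|)$
and satisfies $|w_k|\leq n\eps|x_k|$.

\medskip\noindent\textbf{(i) Revealing the size of the state.}
At active times put $I_k:=\lfloor\ln|x_k|\rfloor$. We claim that the entropy
of $I_k$, given $\omega$, the earlier outputs and the earlier indices, is at
most $K\ln L$. This is clear for $k=0$. Otherwise, let $k'$ be the preceding
active time, and write
\[
x_k=A^{k-k'-1}(Ax_{k'}+v_iw_{k'})+\bar u,
\]
where $\bar u$ is determined by $\omega$ and the earlier outputs. The first
term has norm at most $e^{I_{k'}+K_1b}$. With
$\mu:=\max\{I_{k'}+K_1b,\ln|\bar u|\}$, distinguishing whether or not
$\ln|\bar u|\geq I_{k'}+K_1b+1$ gives
\[
|I_k-\mu|\leq Kb+(I_{k'}-I_k)^+ .
\]
Given the history up to $k'$, the vector $\bar u$ lies in a fixed set of at
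most $e^{Kb}$ points. Also $|A^{k-k'-1}v_i|\geq e^{-Kb}$, because $\Pi v_i\ne0$
and $\hat A$ is invertible. The density bound for $w_{k'}$ therefore gives
$\Prob(I_{k'}-I_k\geq t)\leq e^{Kb+L-t}$. In particular, $I_k$ is finite almost
surely and $\E|I_k-\mu|\leq Kb$. An integer variable at mean distance at most
$Kb$ from a known point has entropy at most $K\ln b$. This proves the claim.

Fix a cycle. Let $\calF$ be generated by $\omega$ and by the outputs and
indices of earlier cycles. Let $G$ consist of the outputs and indices of the
present active steps. Let $\calF'$ be generated by $\calF$ and $G$, and let
$p_G$ be the conditional probability given $\calF$ of the observed value of
$G$. By the chain rule, $\E\ln(1/p_G)\leq K\ln L$.

Let $z$ be the value of $\Pi x$ at the start of the cycle, and let $f$ and
$f_u$ be the densities of $z$ and $z^u$ given $\calF$. They exist by induction,
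using the domination in (ii). Define the random variables
\[
\alpha:=-\ln f_u(z^u),\qquad\beta:=-\ln f(z).
\]
A prime denotes the same objects at the start of the quiet steps, conditioned
on $\calF'$. A double prime denotes those at the start of the next cycle. We
write $X\lesssim Y$ if $\E(X-Y)^+\leq K\ln L$. This holds whenever
$\E[p_Ge^{X-Y}]\leq K$, since $(X-Y)^+\leq p_Ge^{X-Y}+\ln(1/p_G)$.

\medskip\noindent\textbf{(ii) The active steps force a reflection.}
Let $w\in\R^n$ collect the $w_k$ of the cycle, and let $\tau_G$ be the uniform
density on the box $\{|w_k|\leq n\eps e^{I_k+1}\}$. By successive conditioning,
given $\calF$, the joint density of $(z,w)$ restricted to any value of $G$ is
at most $Kf(z)\tau_G(w)$. Suppose that a function $q(z,w)\geq0$ is determined by
$\calF'$ and satisfies $\int q\,dz\leq K$ for every $w$. Summing over the values
of $G$, we get $\E[p_Gq/f(z)]\leq K$, and hence $\beta\lesssim-\ln q$. In the
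same way, $\alpha\lesssim-\ln q$ if $q$ depends only on $(z^u,w)$ and
$\int q\,dz^u\leq K$.

Let $I$ be the least index of the cycle, and let $z_*$ be the value of $\Pi x$
when it is first attained, so that $|z_*|\leq Ke^I$. Given $\calF'$ and $w$,
both $z_*$ and $z'$ are affine functions of $z$. Their linear parts are block
diagonal, and each block has determinant of modulus at least one. We may thus
take for $q$ each of
\[
f'_u(z'^u),\quad f'(z'),\quad e^{-n_uI}1\{|z_*^u|\leq Ke^I\},\quad
f'_u(z'^u)e^{-n_cI}1\{|z_*^c|\leq Ke^I\}.
\]
This yields
\begin{align}
\alpha\lesssim\alpha',\qquad\beta\lesssim\beta',\qquad\alpha\lesssim n_uI,
\qquad\beta\lesssim\alpha'+n_cI.\label{four}
\end{align}

Next we use the spreading caused by $w$. Put $\rho:=\eps e^I$. The uniform law
on a centered interval of length $l\geq\rho$ is at most twice the convolution
of the uniform laws on centered intervals of lengths $\rho$ and $l+\rho$. Apply
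this to each factor of $\tau_G$. By Assumption~\ref{ass}, the linear map from
$w$ to its contribution to $z'$ is onto. It therefore takes the uniform law on
a cube of side $\rho$ to at most $K$ times the uniform law on a cube of side
$K\rho$. So $p_Gf'$ is at most $K$ times the convolution of the latter law with
a probability measure. Consequently,
\[
p_Gf'_u(z'^u)\leq K\rho^{-n_u},\qquad
p_Gf'(z')\leq K\rho^{-n_c}\tilde f(z'^u),
\]
where $\tilde f$ is a probability density determined by $\calF'$. Taking
$q=\tilde f(z'^u)$, we obtain
\begin{align}
n_u(I-L)\lesssim\alpha',\qquad\alpha+n_c(I-L)\lesssim\beta'.\label{two}
\end{align}
Eliminating $I$ from \eqref{four} and \eqref{two} gives
\begin{align}
\bar\alpha\lesssim\alpha',\qquad\bar\beta\lesssim\beta',\label{act}
\end{align}
where $(\bar\alpha,\bar\beta)$ is the reflection \eqref{refl} at level $L$.

\medskip\noindent\textbf{(iii) The quiet steps.}
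Let $s_j,r_j$, $j=1,\dots,m$, be the inputs and outputs of the quiet steps,
where $|m-\nu b|\leq1$. Let $\hat P$ and $\hat Q$ be their empirical
distributions. With $\mathrm{KL}$ denoting relative entropy, put
\begin{gather*}
\calM:=\sum_j\bigl(\iota(s_j,r_j)-C_{s_j}\bigr),\qquad
J:=\sum_j(C-C_{s_j})+m\,\mathrm{KL}(\hat Q\|Q)\geq0,\\
Z:=b(H-R)-\calM+J.
\end{gather*}
Then $|Z|\leq Kb$. As is usual in second-order converses \cite{Hayashi}, we
compare with a mixture. Let $\bar Q$ be the uniform mixture of the $m$-fold
products of all possible empirical output distributions. There are at most
$(m+1)^K$ of them, so
\[
\bar S:=\ln\frac{\prod_jW(r_j|s_j)}{\bar Q(r)}\leq bH-Z+K\ln L.
\]
We have $z''=\hat A^bz'+\bar u(r)$, and the density $f''=f''_r$ is determined
by $\calF'$ and $r$. Conditioning on the whole history before the quiet steps
bounds the mean of $e^{-\bar S}f''(z'')$ by
$\sum_r\bar Q(r)f''_r(\hat A^bz'+\bar u(r))$. Multiply by $e^{bH}/f'(z')$ and
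average over $z'$ given $\calF'$. The result is
$\E\,e^{\beta'+bH-\bar S-\beta''}\leq1$. The same argument applies to $z^u$.
Together with \eqref{act}, this gives
$\bar\alpha+Z\lesssim\alpha''$ and $\bar\beta+Z\lesssim\beta''$. Since $\Psi$
is monotone and Lipschitz,
\begin{align}
\Psi(\alpha'',\beta'')\geq\Psi(\alpha,\beta)+\Gamma-\Xi,\qquad
\Gamma:=\Psi(\bar\alpha+Z,\bar\beta+Z)-\Psi(\bar\alpha,\bar\beta),\label{cyc}
\end{align}
where $\Xi\geq0$ and $\E\,\Xi\leq K\ln L$.

\medskip\noindent\textbf{(iv) The drift.}
In this step, expectations are conditional on the whole history before the
quiet steps. By compactness and the characterization of capacity-achieving
inputs, there is $\zeta>0$ such that
\[
J\leq\zeta m,\quad|\hat Q-\hat PW|\leq\zeta
\quad\Longrightarrow\quad\sum_jV_{s_j}\geq(1-\eta^2/2)Vm.
\]
By Azuma's inequality, the second premise fails with probability at most
$Ke^{-cm}$. Hence
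\[
\E\calM^2=\E\sum_jV_{s_j}\geq(1-\eta^2/2)Vm-K\E J-o(1).
\]
Azuma's inequality also shows that $|Z-J|>L^{0.9}$ has probability at most
$2e^{-cL^{0.3}}$. The point $(\bar\alpha,\bar\beta)$ has $|d|\leq L$, so we can
apply \eqref{taylor}, with equality, to $Z-J$. For the remaining shift $J$ we
use $\varphi'\geq n_u/(n_u+n_c)$. Thus
\[
\E\Gamma\geq\frac{\E J}{n_u+n_c}+\frac{\varphi'(d)}{n_u}
\Bigl[b(H-R)+(1-o(1))\frac{g\,\E\calM^2}{4n_uM}\Bigr]-o(1).
\]
The first term dominates the loss $K\E J/M$ in the second. Moreover,
$gVm/(4n_u)\geq\kappa b-K$ and $b(R-H)\leq(1-\eta^2)\kappa b/M$. Therefore
$\E\Gamma\geq cb/L\geq c\sqrt L$.

\medskip\noindent\textbf{(v) Conclusion.}
For small $\eps$, every cycle has $\E(\Gamma-\Xi)\geq1$ and
$\Gamma-\Xi\leq Kb$. So the sum of these variables over $j$ cycles is at least
$j/2$ with probability at least $c/b$. Initially $\Psi\geq-K$, and always
$\Psi\leq\alpha^++\beta^+$. By \eqref{cyc}, after $j$ cycles we have
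$\max\{\alpha,\beta\}\geq j/5$ with probability at least $c/b$, for all large
$j$. By the definition of $\alpha$ and $\beta$, however,
\[
\Prob\bigl(|x|\leq1,\ \max\{\alpha,\beta\}\geq j/5\bigr)\leq Ke^{-j/5}.
\]
Thus $\Prob(|x_k|\leq1)$ does not tend to one.
\end{proof}

\section{Sufficient Condition}\label{sec:suf}
The next theorem holds for every bounded $\calD$.

\begin{theorem}\label{th:suf}
There is a stabilizing coder-controller without acknowledgements in each of
the following cases.
\begin{itemize}
\item[(a)] $n_cV>0$, $\eta>0$ is fixed, $\eps$ is sufficiently small, and
$R\geq H+(1+\eta)\kappa/L$.
\item[(b)] $n_cV=0$, $\eps$ is sufficiently small, and $R\geq H+\eps^\gamma$,
where $\gamma>0$ depends only on the plant data and the channel.
\end{itemize}
Moreover, for every $x_0\in\R^n$ the convergence is almost surely exponential.
\end{theorem}

\begin{remark}
The channel code below is based on posterior matching \cite{Horstein,SF}, with
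the random cyclic shifts of Li and El Gamal \cite{LE}. Posterior matching with
causally arriving bits is applied to known plants in \cite{LKJ}. What we need
in addition is that the encoder stays only $O(\ln T)$ bits ahead of the decoder
throughout $T$ steps, while losing only $O(\ln T)$ of the information that the
channel delivers. We also use signaling through the plant \cite{MS,SM},
zooming \cite{BL}, and a confirmation bit as in \cite{YI}.
\end{remark}

By discarding surplus channel uses evenly, we may assume that $R$ equals the
bound in (a) or (b). The first $k$ steps then contain $\nu k+O(1)$ uses, with
$H/C\leq\nu\leq2H/C$. Nothing else about the schedule is needed. Fix a
capacity-achieving $P$ that attains $V$.

A \emph{window code} of width $\ell$ transmits a stream of bits as follows. By
the start of step $k$, the decoder has committed to the first $D_k$ bits, where
$D_0=0$ and $D_k\leq D_{k+1}\leq D_k+\ell$. In step $k$, the encoder requests
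the bits up to number $D_k+\ell$. A requested bit may depend on the earlier
operation of the code, but not on randomness that has not yet been used.

\begin{lemma}\label{lem:code}
For large $T$, there is a window code with acknowledgements, of width
$\ell\leq K\ln T$, with the following property. There are adapted processes
$\tilde D_k$ and $S_k$ on a filtration, with $S_0=0$, such that $S_{k+1}-S_k$
is independent of the past. It is a sum of independent copies of $\iota$ under
$P(s)W(r|s)$, one for each use in step $k$. With probability at least $1-K/T$,
all committed bits are correct and, for $0\leq j\leq k\leq T$,
\begin{gather}
D_k=\tilde D_k,\qquad|D_k\ln2-S_k|\leq K\ln T,\label{DS}\\
|S_k-S_j-R(k-j)|\leq K\sqrt{(k-j)\ln T}.\label{hoef}
\end{gather}
\end{lemma}

\begin{proof}
We begin with an ideal encoder that knows a point $\theta$, uniform on $[0,1)$.
Let $U_k$ be shared independent uniform variables on $[0,1)$. Let $\pi_k$ be
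the posterior law of $\theta$ given the $U_j$ and the outputs of the steps
$j<k$. Since $C>0$, there is an output $r_0$ such that $W(r_0|\cdot)$ is not
constant on the support of $P$. In a step with $m\geq1$ uses, partition $[0,1)$
into intervals labeled by input words $s$, with lengths $\prod_jP(s_j)$. Order
them so that $W(r_0|s_1)$ defines a nondecreasing function $\psi$ on $[0,1)$.
The encoder sends the label of $\pi_k([0,\theta])+U_k$ modulo one.

This word has independent letters of law $P$, and it is independent of $\theta$
and the past. Let $S_k$ be the sum of $\iota$ before step $k$. By Bayes' rule,
the density of $\pi_k$ equals $e^{S_k}$ at $\theta$, and it is everywhere at
most $e^{Kk}$.

We claim that for some $\rho<1$, every interval $\calJ$, and every step with
$m\geq1$,
\begin{align}
\E\Bigl[\sqrt{\pi_{k+1}(\calJ)(1-\pi_{k+1}(\calJ))}\Bigr]\leq
\rho\sqrt{\pi_k(\calJ)(1-\pi_k(\calJ))},\label{bhat}
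\end{align}
conditionally on the decoder's past. If $0<\pi_k(\calJ)<1$, the left side
divided by the square root on the right is the mean over $U_k$ of
$\sum_r\sqrt{P_1(r)P_0(r)}$. Here $P_1$ and $P_0$ are the output laws given
$\theta\in\calJ$ and $\theta\notin\calJ$. These two events correspond to
complementary arcs of the circle. With probability $c$, the right end of the
shorter arc lies in $[1-c,1)$. The mean of $\psi$ on that arc is then at least
its mean on $[1/2-c,1-c]$. For small $c$, this exceeds the overall mean of
$\psi$ by a positive constant. Then $P_0$ and $P_1$ are separated in total
variation, which proves \eqref{bhat}.

Call a dyadic interval \emph{heavy} at time $k$ if its mass under $\pi_k$ is at
least $1-T^{-3}$. Its \emph{level} is $i$ if its length is $2^{-i}$. Let
$\tilde D_k$ be the largest level of an interval that has been heavy by time
$k$. Let $\calJ_i$ be the interval of level $i$ containing $\theta$, and put
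\[
i_k:=\Bigl\lceil\Bigl(\max_{j\leq k}S_j+3\ln T\Bigr)\Big/\ln2\Bigr\rceil.
\]
Only levels up to $KT$ can occur. Each of the following statements holds up to
time $T$, apart from an additional event of probability $K/T$.

\textbf{(i)} The bound \eqref{hoef} holds, by Hoeffding's inequality. It
implies that $\max_{j\leq k}S_j-S_k\leq K\ln T$.

\textbf{(ii)} In each step $k$, all points of $\calJ_{i_k}$ have the same
label. Indeed, if this was true in the earlier steps, the posterior density is
constant on $\calJ_{i_k}$, so
$\pi_k(\calJ_{i_k})=2^{-i_k}e^{S_k}\leq T^{-3}$. The shift $U_k$ then splits it
with probability at most $KT^{-3}$. By (i), we also have
$\pi_k(\calJ_{i_k})\geq T^{-K_2}$.

\textbf{(iii)} Every heavy interval contains $\theta$. For a given time and
level, this fails with probability at most $T^{-3}$.

\textbf{(iv)} If $\pi_k(\calJ_i)\geq T^{-K_2}$, then $\calJ_i$ is heavy at time
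$k+t$, where $t=\lceil K\ln T\rceil$. Indeed, at most $T^{K_2}$ intervals of a
given level have such a mass at time $k$. An interval that is not heavy has
mass $\mu\leq T^{3/2}\sqrt{\mu(1-\mu)}$. By \eqref{bhat}, the failure
probability for given $k$ and $i$ is at most $T^{K_2+3/2}\rho^{ct}\leq T^{-3}$.

Together, these give $\tilde D_k\leq i_k$, and $\tilde D_k\geq i_{k-t}$ for
$k\geq t$. Since $i_0\leq K\ln T$ and $i_{k+1}-i_k\leq K$, we can choose
$\ell\leq K\ln T$ so that $i_{k+1}\leq\tilde D_k+\ell$. We also get
$|\tilde D_k\ln2-S_k|\leq K\ln T$.

In the actual code, the $i$th binary digit of $\theta$ is the $i$th bit of the
stream plus a fresh shared fair bit, modulo two. Bits never requested count as
zero. The encoder uses $\theta$ truncated to $D_k+\ell$ digits. The decoder
runs the ideal posterior recursion and commits the digits of heavy intervals,
at most $\ell$ new ones per step. Represent each channel output as a function
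of the input and an independent noise variable. For fixed shifts and noises,
the $i$th stream bit depends only on the first $i-1$ fair bits. Hence $\theta$
is uniform and independent of the shifts and noises. Run the ideal code on
these same variables. On the events above, the truncated point lies in
$\calJ_{i_k}$, so by (ii) and induction the two codes coincide.
\end{proof}

We now use this code to contract the state over a finite horizon.

\begin{lemma}\label{lem:epoch}
Fix a constant $K_0$. In cases (a) and (b), there are integers $T$, tending to
infinity as $\eps\to0$, and a coder-controller without acknowledgements with
the following properties. Put $\Theta:=\lceil T^{0.6}\rceil$. If both ends know
$\sigma>0$ and $|x_0|\leq K_0\sigma$, then for every sequence
$\Delta_k\in\eps\calD$,
\[
\Prob\bigl(|x_T|\leq e^{-2\Theta}\sigma\bigr)\geq1-KT^{-1/2}.
\]
Moreover, $|u_k|\leq e^T\sigma$ whatever outputs are received.
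\end{lemma}

\begin{proof}
By scaling, let $\sigma=1$. We first allow acknowledgements, and remove them at
the end of (i).

\medskip\noindent\textbf{(i) Quantizer and control law.}
Let $\Lambda$ be the diagonal matrix of the moduli $\Lambda_i\geq1$ of the
eigenvalues of $\hat A$. It commutes with $\hat A$, and
$O_k:=\hat A^k\Lambda^{-k}$ satisfies $\|O_k^{\pm1}\|\leq T^K$ for $k\leq T$.
Write $x_k=x_k^\circ+e_k$, where $x^\circ_{k+1}=Ax_k^\circ+Bu_k$ and
$x_0^\circ=0$. Then $\xi_k:=O_k^{-1}\Pi e_k$ obeys
\begin{align}
\xi_{k+1}=\Lambda\xi_k+O_{k+1}^{-1}\Pi\Delta_kx_k.\label{xi}
\end{align}

The encoder maintains a box for $\xi_k$. Initially it is a fixed centered cube
containing every possible $\xi_0$. Between steps, its center is multiplied by
$\Lambda$ and its $i$th half-width by $(1+1/T)\Lambda_i$. Each bit requested by
the window code bisects the box in one coordinate and reports the side on
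which $\xi_k$ lies. The rules in (iii) and (iv) choose that coordinate, and
sometimes enlarge half-widths, as functions of $D_0,\dots,D_k$ only. The
half-widths $h_{i,k}$ after step $k$ are therefore known at both ends.

The decoder computes the center with the displacements of the uncommitted bits
omitted. Call the result $\hat\xi_k$. There are $\ell$ such bits. If $\xi_k$ is
in the box and the committed bits are correct, a geometric sum gives
\begin{align}
|\xi_k-\hat\xi_k|\leq2^\ell\max_ih_{i,k}\leq T^K\max_ih_{i,k}.\label{err}
\end{align}
Let $\hat x_k-x_k^\circ$ be the vector with zero stable component whose image
under $\Pi$ is $O_k\hat\xi_k$.

Choose $F$ so that $A+BF$ is stable. Choose $\lambda\in(0,1)$ above the
spectral radii of $A+BF$ and of the stable part of $A$. Choose $u^\circ$ with
$|Bu^\circ|=1$, and let $K_3$ bound the induced norms on $\calD$. Put
\[
Y_k:=\max_{j\leq k}\max_i\lambda^{k-j}h_{i,j},\qquad X_k:=T^{K_4}Y_k,\qquad
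u_k:=F\hat x_k+3K_3\eps X_kj_ku^\circ,
\]
where $j_k\leq K$ is the number of the output word of step $k$ in a fixed
enumeration. If $|u_k|>e^T$, the controller applies zero instead.

Suppose that the event of Lemma~\ref{lem:code} occurs and that, for $k\leq T$,
\begin{align}
\eps T^{K_5}Y_k\leq\min_ih_{i,k},\qquad X_k\leq e^{T/2}.\label{cond}
\end{align}
We show by induction that $\xi_k$ lies in the box and $|x_k|\leq X_k$, if first
$K_4$ and then $K_5$ are chosen large. At $k=0$, this follows from
$Y_0\geq c2^{-\ell}$. Assume it up to time $k$, and note that
$\lambda^{k-j}Y_j\leq Y_k$ for $j\leq k$. The stable component of $e_j$ is
driven by $x_0$ and the terms $\Delta_ix_i$. Together with \eqref{err}, this
gives
\[
|x_j-\hat x_j|\leq T^KY_j+K\eps X_j\qquad(j\leq k),
\]
with $K$ independent of $K_4$. Hence $|u_j|\leq KX_j\leq e^T$, and no input is
replaced by zero. Stability of $A+BF$ now gives
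$|x_{k+1}|\leq T^KY_{k+1}+K\eps X_{k+1}\leq X_{k+1}$. By \eqref{cond}, the last
term of \eqref{xi} is at most $\min_ih_{i,k}/T$, so $\xi_{k+1}$ lies in the
box.

As long as $|x_k|\leq X_k$, we have $|\Delta_kx_k|\leq K_3\eps X_k$. The encoder
can then recover $j_k$ from $x_{k+1}-Ax_k-BF\hat x_k$ by choosing the nearest
candidate. We let it use this value in place of the acknowledgement. On the
event considered, the trajectory does not change. It remains to verify
\eqref{cond} and to bound $X_T$.

\medskip\noindent\textbf{(ii) Balancing a group of coordinates.}
Suppose that every bit given to a group bisects its widest member, and that no
member is enlarged. With sums and minima over the group, put
\[
H':=\sum_i\ln\frac{\Lambda_i}{\min_l\Lambda_l},\qquad
E_k:=\sum_i\ln\frac{h_{i,k}}{\min_lh_{l,k}}.
\]
Propagation by one step raises the second sum by at most $H'$. A bit either
lowers it by $\ln2$, or leaves all ratios at most two. Considering the last
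time at which the latter happened gives
\begin{align}
E_k\leq K+\max_{j\leq k}\bigl\{H'(k-j)-N_{j,k}\ln2\bigr\},\label{bal}
\end{align}
where $N_{j,k}$ is the number of bits given to the group in steps
$j+1,\dots,k$.

\medskip\noindent\textbf{(iii) Case (b).}
Put $\delta:=R-H=\eps^\gamma$ and $T:=\lceil\delta^{-3}\rceil$. All coordinates
form one group. If $n_c=0$, then $H'<H$. If $V=0$, then $H'\leq H$ and
$|S_k-Rk|\leq K$. In either case, \eqref{DS}, \eqref{hoef} and \eqref{bal} give
$E_k\leq K\ln T$. Hence
\[
\ln h_{i,k}=\frac{kH-S_k}{n_u+n_c}+O(\ln T).
\]
By \eqref{hoef}, $Y_k\leq T^K\min_ih_{i,k}$ once
$\delta<\frac12\ln(1/\lambda)$. The constant $K$ does not depend on $\gamma$,
so the first part of \eqref{cond} holds if $\gamma$ is small. Also
$\ln X_k\leq-\delta k/n+K\sqrt{T\ln T}$. This gives the second part, and
$\ln X_T\leq-cT^{2/3}\leq-2\Theta$.

\medskip\noindent\textbf{(iv) Case (a).}
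Put $M:=L/(1+\eta/2)$, $b:=\lceil L^{3/2}\rceil$ and
$T:=b\lceil L^{5/2}\rceil$. Let $\alpha_j$ and $\beta_j$ be the sums of
$\ln h_{i,jb}$ over the unstable coordinates and over all coordinates. Let
$(\bar\alpha_j,\bar\beta_j)$ be their reflection at level $M$. In the block of
steps $jb+1,\dots,(j+1)b$, we use three rules.
\begin{itemize}
\item The unit circle half-widths are first multiplied by
$e^{(\bar\beta_j-\beta_j)/n_c}$.
\item The first $n_c\lceil(\bar\alpha_j-\alpha_j)/(n_c\ln2)\rceil$ bits go to
the unit circle coordinates in turn.
\item All other bits go to the widest unstable coordinate.
\end{itemize}
The bits of step $0$ follow the last rule.

Let $Z_j:=bH-(S_{(j+1)b}-S_{jb})$. On the event of Lemma~\ref{lem:code}, we have
$|Z_j|\leq L^{0.8}$ and
\begin{align}
(\alpha_{j+1},\beta_{j+1})=(\bar\alpha_j+Z_j,\bar\beta_j+Z_j)+O(\ln L).
\label{rec}
\end{align}
Indeed, \eqref{rec} follows from \eqref{DS} whenever the block contains enough
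bits for the second rule. It then implies that the next reflection has size
$O(L^{0.8})$. The first reflection is trivial and each block contains at least
$cb$ bits, so induction applies.

Thus only $O(L^{0.8})$ bits per block are withheld from the unstable group.
This group has $H'<H$, so \eqref{bal} gives $E_k\leq KL^{0.8}$. Throughout block
$j$, therefore, $\ln h_{i,k}$ is within $KL^{0.8}$ of $\bar\alpha_j/n_u$ for
unstable coordinates, and of $(\bar\beta_j-\bar\alpha_j)/n_c$ for the others.
These two numbers differ by at most $M$. Each changes by $O(L^{0.8})=o(b)$ from
one block to the next. It follows that
\begin{align}
Y_k\leq e^{M+KL^{0.8}}\min_ih_{i,k},\qquad
\ln X_k\leq\Psi(\alpha_j,\beta_j)+KL\leq KL^{3.3}.\label{size}
\end{align}
Since $L-M\geq cL$ and $T\geq L^4$, this proves \eqref{cond}.

Finally, put
$\Gamma_j:=\Psi(\bar\alpha_j+Z_j,\bar\beta_j+Z_j)-\Psi(\bar\alpha_j,\bar\beta_j)$.
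Here we compute the half-widths from $\tilde D$, which changes nothing on the
event of Lemma~\ref{lem:code}. Then $Z_j$ is independent of the past, and
\[
\E Z_j=-(1+\eta)\kappa b/L+O(1),\qquad\E Z_j^2=(1+o(1))bVH/C.
\]
Values $|Z_j|>L^{0.9}$ are negligible by Hoeffding's inequality. So
\eqref{taylor} bounds the conditional mean of $\Gamma_j$ by
\[
\frac{\varphi'(d)}{n_u}\,\kappa b
\Bigl[-\frac{1+\eta}{L}+\frac{1+o(1)}{M}\Bigr]+K\leq-c\sqrt L.
\]
Its conditional variance is at most $Kb$. By Chebyshev's inequality for
martingales, $\sum_{j<T/b}\Gamma_j\leq-cL^3$ except with probability
$KT/L^6\leq KT^{-1/2}$. Reflection at level $M$ preserves $\Psi$, and the errors
in \eqref{rec} add up to $O(L^{5/2}\ln L)$. Hence \eqref{size} gives
$\ln X_T\leq-cL^3\leq-2\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suf}]
Time is divided into epochs, each using fresh shared randomness. The controller
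keeps a scale $\sigma\in e^{\mathbb Z}$, initially $1$. Let $x$ be the state at
the start of an epoch.

In the first step, the controller applies $\sigma u^\circ$, which leads to a
state $x^+$. The encoder looks for $\sigma'\in e^{\mathbb Z}$ such that
\[
\sigma'\geq|x|,\qquad|x^+-Ax-\sigma'Bu^\circ|\leq K_3\eps|x|.
\]
Any such value satisfies $|\sigma-\sigma'|\leq2K_3\eps\sigma'$, and hence equals
$\sigma$. So the encoder learns whether $|x|\leq\sigma$. If so, it also learns
$\sigma$, and $|x^+|\leq K_0\sigma$ for a fixed $K_0$.

The scheme of Lemma~\ref{lem:epoch} then runs for $T$ steps. If $|x|>\sigma$,
the encoder sends arbitrary symbols. The epoch ends with $\lceil K\ln T\rceil$
steps of zero control, in which one bit is sent by a repetition code with error
probability at most $1/T$. The bit is ``yes'' if $|x|\leq\sigma$ and the
contraction in Lemma~\ref{lem:epoch} occurred, and ``no'' otherwise.

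By the bound on the inputs, there is an integer $K_6$ such that the state stays
below $e^{K_6T}\max\{|x|,\sigma\}$ throughout any epoch. The controller
multiplies $\sigma$ by $e^{-\Theta}$ if it decodes ``yes'', and by
$e^{(K_6+1)T}$ if it decodes ``no''. Consider
\[
\Phi:=\ln\sigma+(K_6+2)T\bigl\lceil T^{-1}\ln^+(|x|/\sigma)\bigr\rceil
\geq\ln\max\{|x|,\sigma\}.
\]
Call an epoch bad if its final bit is decoded wrongly, or if $|x|\leq\sigma$ and
the contraction fails. Given the past, this has probability at most
$KT^{-1/2}$. Every epoch raises $\Phi$ by at most $KT$.

Suppose that the epoch is not bad. If $|x|\leq\sigma$, its final state has norm
at most $T^Ke^{-2\Theta}\sigma\leq e^{-\Theta}\sigma$, so $\Phi$ falls by
$\Theta$. If $|x|>\sigma$, the ceiling falls by at least one, so $\Phi$ falls by
at least $T\geq\Theta$. By the strong law for bounded martingale differences,
the values $\Phi_j$ at successive epochs satisfy
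\[
\limsup_{j\to\infty}\Phi_j/j\leq-\Theta+KT^{1/2}<0
\]
almost surely. Hence the state converges to zero exponentially.
\end{proof}

\section{Limitation on the Average Capacity}\label{sec:avg}
Theorems~\ref{th:nec} and~\ref{th:suf} together give the main result.

\begin{theorem}\label{th:main}
For the plant \eqref{plant}, the following hold whether or not acknowledgements
are available.
\begin{itemize}
\item[(a)] If $n_cV>0$ and Assumption~\ref{ass} holds, then
\[
\lim_{\eps\to0}\bigl(R^*(\eps)-H\bigr)\ln\frac1\eps
=\frac{HV}{4n_uC}\ln\Bigl(1+\frac{n_c}{n_u}\Bigr).
\]
\item[(b)] If $n_cV=0$, then $0\leq R^*(\eps)-H\leq\eps^\gamma$ for some
$\gamma>0$ and all sufficiently small $\eps$.
\end{itemize}
\end{theorem}

The limit in (a) does not depend on the Jordan structure, on the stable poles,
or on the shape of $\calD$ within Assumption~\ref{ass}.

The result can also be read as a robustness margin. Let $\eps^*(\delta)$ be the
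supremum of the uncertainty sizes that can be tolerated at $R=H+\delta$. The
perturbations used in the proof of Theorem~\ref{th:nec} remain admissible when
$\eps$ increases. Therefore, as $\delta\to0$,
\[
\eps^*(\delta)=\exp\Bigl(-\frac{\kappa+o(1)}{\delta}\Bigr)\ \text{ in case (a)},
\qquad\eps^*(\delta)\geq\delta^{1/\gamma}\ \text{ in case (b)}.
\]

For the lossy channel of \cite{OI12}, a packet takes $N\geq2$ values and is
erased with probability $p<1$. Then $C=(1-p)\ln N$ and $V=p(1-p)(\ln N)^2$, so
\[
\kappa=\frac{Hp\ln N}{4n_u}\ln\Bigl(1+\frac{n_c}{n_u}\Bigr).
\]
At a given capacity per sample, the leading cost of uncertainty is thus
proportional to the loss probability and to the packet length.

As an example, take $N=4$ and $p=1/2$. Consider the plant \eqref{AR} with
$(a_1^*,a_2^*)=(3,-2)$, whose poles are $2$ and $1$. For the known plant, the
threshold is one packet per sample. With uncertainty, it is
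\[
1+\frac{(\ln2)^2/4+o(1)}{\ln(1/\eps)}
\]
packets per sample. If the pole at $1$ is moved to $1/2$, the threshold for the
known plant stays the same, while the threshold with uncertainty becomes
$1+O(\eps^\gamma)$.

\section{Conclusion}\label{sec:con}
For almost sure stabilization with state measurement and shared randomness,
Shannon capacity remains the threshold in the limit of small time-varying
uncertainty. The cost of uncertainty is at most a power of its size unless the
plant has a pole on the unit circle and the channel has positive dispersion. In
that case, under Assumption~\ref{ass}, it decays only logarithmically, and we
have determined its leading constant. We have not determined the best exponent
$\gamma$ in the polynomial case, and our results do not address the mean square
criterion of \cite{OI12}.

\end{document}
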